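# THE MINIMAX COST OF UNBOUNDED RESIDUALS IN PRIVATE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal inference lets a smooth nuisance regression compensate for a rough one. We show that privacy can remove this compensation when a variable is unbounded, whatever test is used. We study tests of $Y\perp Z\mid N$ with $N$ uniform on $[0,1]^d$, Hölder conditional means and bounded conditional moments, against positive association that is visible at all clipping levels above a fixed constant. We determine the minimax detection boundary up to logarithmic factors, for all smoothness orders and all moment indices at least two, under central and interactive local privacy. The central rate is exact up to constants unless the two moment indices are equal and finite.

At a fixed local privacy budget there are three cases. If both variables are bounded, the root-$n$ threshold is a condition on the sum of the smoothness orders. If $Z$ has only finitely many bounded moments, the threshold is smoothness $d$ for the regression of $Y$ alone. If both variables have only finitely many bounded moments, root-$n$ detection is impossible even with both regressions known. A logarithmic form of the obstruction holds in partially linear models with nearly Gaussian noise.

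## 1 INTRODUCTION

The bias of a residual-product score is a product of two regression errors (Chernozhukov et al., 2018). Anonymous (2027) showed that clipping this score for privacy can restore a first-order bias, and called the effect the modularity trap. Their repair, the Prediction-Bounded Orthogonal Score (PBOS), multiplies a binary label residual by a clipped outcome residual. It recovers the product bias provided that a conditional Huber center can be estimated well. Smoothness of the conditional mean does not guarantee this.

This leaves a basic question open. Under assumptions on the conditional means alone, can some private procedure retain the product structure? We answer it by computing the minimax detection boundary in a model with known uniform covariate law (Theorem 1).

Let $\mathbb E[Y\mid N]$ and $\mathbb E[Z\mid N]$ have Hölder smoothness $ad$ and $bd$. Without privacy, root-$n$ detection is possible exactly when $a+b\ge1/2$, for all the tail conditions we consider. At a fixed local privacy budget, the tails determine the form of the condition (Corollary 2).

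| Tail assumption | Root-$n$ detection | Polynomially slower |
|---|---|---|
| Both variables bounded | $a+b>1$ | $a+b<1$ |
| $Y$ bounded, $Z$ has $k$ moments | $a>1$ | $a<1$, for every $b$ |
| Both have finitely many moments | never | all $a,b$ |

The middle row is the setting of PBOS. There, no amount of outcome smoothness makes up for a rough label regression. The last row shows that the bounded label is essential. Under central privacy a fixed budget costs only a constant factor, and the corresponding obstructions appear as the budget shrinks.

The obstruction comes from rare large values. They can cancel a rough component of the bulk of a distribution, leaving the conditional mean smooth, and a private test can barely see them. To reach the sharp rate, our lower bound uses a cascade of such cancellations. It moves the association outward through dyadic tail levels and hides each move at its own spatial resolution. One interpolation inequality controls the whole cascade under both privacy models.

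## 2 RELATED WORK

Our nonprivate benchmark is the rate for the expected conditional covariance due to Robins et al. (2008; 2009). We use their second-order correction and their comparison of two mixtures with correlated and uncorrelated perturbations. Shah & Peters (2020) show that conditional independence testing needs restrictions on the null, and build a test from conditional means. Neykov et al. (2021) obtain minimax rates by assuming smoothness of entire conditional laws.

Kalemaj et al. (2024) privatize residual-based conditional independence tests, and Lebeda et al. (2025) privatize causal estimators with general nuisance learners. Kormos & van der Vaart (2026) show that rate double robustness survives local mechanisms that reveal a record intact with positive probability. These satisfy total-variation privacy, which is weaker than the local privacy studied here.

The closest minimax results treat tails and smoothness separately. For heavy-tailed means, see Barber & Duchi (2014), Duchi et al. (2018) and Kamath et al. (2020). Butucea et al. (2023) find the sequentially interactive local rate for the integrated square of a bounded density. Our local test adapts their two-round protocol, and our bounded case with $a=b$ has their exponent. Kim (2026) gives sharp central rates for smooth two-sample testing, and Hung (2026) treats private detection in parametric regression. Our contribution is the interaction between tails and nuisance smoothness, and the cascade that proves it unavoidable. The interpolation follows the idea of Slepian (1962).

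## 3 PROBLEM FORMULATION

We observe $n\ge2$ iid records $(N,Y,Z)$, with $N$ uniform on $[0,1]^d$ and $Y,Z$ real. Fix $a,b>0$ and $2\le k_2\le k_1\le\infty$. The model $\mathcal P$ imposes two conditions.

1. The regressions $q=\mathbb E[Y\mid N]$ and $g=\mathbb E[Z\mid N]$ lie in the unit Hölder balls of orders $ad$ and $bd$.
2. Given $N$, the $L^{k_1}$ norm of $Y$ and the $L^{k_2}$ norm of $Z$ are at most $2$, and $\mathbb E[Y^2Z^2\mid N]\le16$.

The last bound is automatic under the null or when $Y$ is bounded. Put $\kappa_i=k_i/(k_i-1)\in[1,2]$, with $\kappa_i=1$ if $k_i=\infty$.

Write $\operatorname{clip}_B(z)=\max\{-B,\min(z,B)\}$ and
$$\mu_P(B_1,B_2)=\mathbb E\operatorname{Cov}\{\operatorname{clip}_{B_1}(Y),\operatorname{clip}_{B_2}(Z)\mid N\}.$$
Within $\mathcal P$ we test
$$\mathcal H_0:\ Y\perp Z\mid N\qquad\text{against}\qquad\mathcal H_1(\theta):\ \mu_P(B_1,B_2)\ge\theta\ \text{ for all }B_1,B_2\ge4 .$$
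Thus clipping cannot erase the signal. If $Y$ and $Z$ are conditionally positively quadrant dependent, Hoeffding's covariance formula makes $\mu_P$ nondecreasing (Lehmann, 1966), so the alternative only requires $\mu_P(4,4)\ge\theta$. The lower bounds in Theorem 1 use only such alternatives, and only binary labels when $k_1=\infty$.

Let $0<\varepsilon\le1$. A *central* test is $(\varepsilon,\delta)$-differentially private under replacement of one record, for a given $\delta\in[0,\varepsilon]$. A *local* test is a function of a transcript $w$ whose density given records $x_1,\dots,x_n$ has the form
$$\prod_{i=1}^nK_i(w,x_i),\qquad K_i(w,x)\le e^\varepsilon K_i(w,x')\quad\text{for all }w,x,x'.$$
This standard factorization covers fully interactive protocols with total budget $\varepsilon$ per person (cf. Duchi & Rogers, 2019). The two privacy models enter through two numbers:
$$(\eta,L_0)=\begin{cases}\big(1/(n\varepsilon),\ n\big)&\text{central},\\ \big(1/\sqrt{n\varepsilon^2},\ \sqrt{n\varepsilon^2}\big)&\text{local}.\end{cases}$$
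We assume $\eta\le1$ and set $\Lambda=\log(e/\eta)$. In both models $\eta\ge1/L_0$.

Fix $\alpha\in(0,1/2)$. The detection boundary $\theta^*$ is the infimum of those $\theta$ for which some private test has both error probabilities at most $\alpha$, uniformly over the hypotheses. Constants $c,C$ depend only on $d,a,b,k_1,k_2,\alpha$.

## 4 TAILS, SMOOTHNESS AND PRIVATE INFERENCE

### 4.1 The detection boundary

Define $R=R_0+R_1+R_2+R_3$, where
$$R_0=n^{-1/2}+n^{-\frac{2(a+b)}{1+2(a+b)}},\qquad R_1=\eta^{1/\kappa_1},$$
$$R_2=\eta^{1/\kappa_2}L_0^{-a(1-\kappa_1/\kappa_2)},\qquad R_3=(\eta/L_0)^{\frac{a+b}{1+a\kappa_1+b\kappa_2}}.$$

**Theorem 1 (Minimax rate).** *For the problem of Section 3,*
$$cR\le\theta^*\le CR,$$
*with two logarithmic allowances. In the local model the upper bound is $CR\Lambda^2$. When $k_1=k_2<\infty$ the lower bound is $cR/\Lambda^2$.*

*The upper bounds are attained with pure privacy, and with two rounds in the local model. Without privacy the boundary is of order $R_0$.*

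*Proof sketch.* Clip the two variables separately, at levels that change their regressions by at most $u$ and $v$. A second-order estimator on $L\ge L_0$ cells has bias of order $(L^{-a}+u)(L^{-b}+v)$ and privacy error of order $\eta(L/L_0)u^{1-\kappa_1}v^{1-\kappa_2}$. Optimizing gives the upper bound (Appendix C).

For the lower bound, unresolved confounding can imitate a tensor product of two signed measures (Appendix A). We write the association as a telescoping sum of such products, each affordable under the moment and smoothness constraints. The remainder is too small in total variation to detect privately (Appendix B). □

The term $R_1$ is unavoidable even when $q=g=0$, up to the stated logarithm. The term $R_2$ is unavoidable with $g=0$, with the same proviso. For a bounded label and $k_2=k$ it equals
$$R_2=\eta^{1-1/k}\,(L_0^{-a})^{1/k}.$$
Thus the label's approximation error $L_0^{-a}$ enters through a fractional power, with no factor for the outcome regression. The term $R_3$ governs the regime in which both regressions are rough.

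### 4.2 From moments to root-$n$ thresholds

**Corollary 2 (Three thresholds).** *In the local model with fixed $\varepsilon$:*

1. *If $k_1=k_2=\infty$, then $\theta^*\asymp n^{-1/2}$ for $a+b>1$, and $\theta^*\gtrsim n^{-(a+b)/(1+a+b)}$ for $a+b<1$.*
2. *If $k_1=\infty$ and $k_2=k<\infty$, then $\theta^*\asymp n^{-1/2}$ for $a>1$. For $a<1$ and every $b$, $\theta^*\gtrsim n^{-1/2+(1-a)/(2k)}$.*
3. *If $k_1<\infty$, then $\theta^*\gtrsim n^{-1/2+1/(2k_1)}/\log^2n$ for all $a,b$.*

The lower bounds follow by substitution in Theorem 1. Appendix C.3 removes the logarithms from the two root-$n$ upper bounds.

For example, take $d=2$, a binary label with Lipschitz regression, and an outcome regression of smoothness two. The local boundary is $n^{-1/2}$ for a bounded outcome. It is $n^{-3/8}$, up to logarithms, for an outcome with bounded variance.

In the central model with fixed $\varepsilon$, Theorem 1 gives $\theta^*\asymp R_0$. For a shrinking budget, take a bounded label and $a+b\ge1/2$. Root-$n$ detection is then possible exactly when $\varepsilon\gtrsim n^{-1/2}$ if the outcome is bounded. With only bounded variance, it is possible exactly when $\varepsilon\gtrsim n^{-\min(a,1/2)}$.

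### 4.3 A nearly Gaussian partially linear model

The obstruction also appears with Gaussian tails and a constant treatment effect. Let $\varphi$ be the standard normal density, and consider
$$Z=\beta\{Y-q(N)\}+\xi,\qquad\xi\perp Y\mid N,\qquad\mathbb E[\xi\mid N]=0,$$
where $N$ is uniform and the density of $\xi$ given $N$ lies between $\varphi/2$ and $2\varphi$. Here $g=0$ is known, and the sample mean of $YZ$ gives a nonprivate root-$n$ test.

**Theorem 3 (Gaussian tails do not suffice).** *Assume one of the following.*

*(a) $Y\in\{-1,1\}$, $|q|\le1/2$, and $q$ lies in the unit Hölder ball of order $ad$ with $a<1$.*

*(b) $q=0$, and the density of $Y$ given $N$ lies between $\varphi/2$ and $2\varphi$.*

*In the local model, for all sufficiently small $\eta$, the detection boundary for $\beta=0$ against $\beta\in[\theta,1]$ is of order $\eta\sqrt{\log(1/\eta)}$.*

*Proof sketch.* The location score $z$ can be approximated in $L^1(\varphi)$ by bounded perturbations that leave the mean unchanged. Confounding along such a perturbation imitates a shift. An approximation error of $1/M$ needs a perturbation of height about $e^{M^2/2}$, which allows $M\asymp\sqrt{\log(1/\eta)}$. Appendix D gives the proof. □

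## 5 DISCUSSION

Suppose the regressions of $\operatorname{clip}_4(Y)$ and $\operatorname{clip}_4(Z)$ are also assumed to have smoothness $ad$ and $bd$. Then the proofs in Appendix C give the bounded-variable rates. A smooth Huber center plays this role for PBOS. Theorem 1 shows that some such additional assumption is needed, and measures the loss without it.

Our tests use the covariate law and the smoothness and moment indices. The lower bounds remain valid when these are unknown. The borderline cases $a+b=1$ and $a=1$ in Corollary 2 are settled only up to logarithms. The least favorable alternatives in Theorem 1 are not location shifts, so we do not claim its polynomial exponents for the exact partially linear model.

## A INTERPOLATION FOR PRIVATE TESTS

For a signed measure $\Delta$, write $\|\Delta\|$ for the total mass of $|\Delta|$. Fix a private test, and let $\Phi(P)$ be its rejection probability under $P^{\otimes n}$. This is a polynomial in $P$.

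### A.1 Two derivative bounds

**Lemma A.1.** *For a probability measure $P$ and signed measures $\Delta,\Delta'$ of total mass zero,*
$$|D\Phi(P)[\Delta]|\le\frac2\eta\|\Delta\|,\qquad|D^2\Phi(P)[\Delta,\Delta']|\le\frac{2L_0}\eta\|\Delta\|\|\Delta'\|.$$

*Proof.* In the central model, replacing a record changes the rejection probability by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Integrating one coordinate against $\Delta$ therefore gives at most $\frac32\varepsilon\|\Delta\|$ in absolute value. The first derivative has $n$ such terms. The second has $n(n-1)$, each further integrated against $\Delta'$.

In the local model, put $s_i(w)=\int K_i(w,\cdot)\,d\Delta\big/\int K_i(w,\cdot)\,dP$, and define $s_i'$ using $\Delta'$. Privacy gives $|s_i|\le\frac12(e^\varepsilon-1)\|\Delta\|\le\varepsilon\|\Delta\|$.

The transcript density integrates to one for every dataset. By Fubini's theorem, $\mathbb E[s_is_j]=0$ for $i\ne j$. Hence $\mathbb E(\sum_is_i)^2\le n\varepsilon^2\|\Delta\|^2$, and likewise for the $s_i'$. If $T\in[0,1]$ is the decision, then
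$$D\Phi[\Delta]=\mathbb E\Big[T\sum_is_i\Big],\qquad D^2\Phi[\Delta,\Delta']=\mathbb E\Big[T\Big(\sum_is_i\sum_js_j'-\sum_is_is_i'\Big)\Big].$$
Cauchy–Schwarz bounds these by $\sqrt n\,\varepsilon\|\Delta\|$ and $2n\varepsilon^2\|\Delta\|\|\Delta'\|$. □

### A.2 Exchanging association for confounding

Fix a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\chi(x-z)^2=1$. Put $A=\sup_x\sum_z|\chi(x-z)|$.

A *tile* consists of a resolution $\ell_i\ge1$, amplitudes $u_i,v_i>0$, and signed measures $\sigma_i,\tau_i$ on $\mathbb R$ of total mass zero. Let $\chi_{ir}(x)=\chi(\ell_i^{1/d}x-r)$, where $r$ ranges over the at most $C\ell_i$ lattice points whose bumps meet $[0,1]^d$.

Take finitely many tiles with $u_iv_i=\theta$, probability measures $F_*,G_*$, and a signed measure $H$ on $\mathbb R^2$ of total mass zero. Define
$$F_x=F_*+\sum_{i,r}\lambda_{ir}u_i\chi_{ir}(x)\sigma_i,\qquad G_x=G_*+\sum_{i,r}\lambda'_{ir}v_i\chi_{ir}(x)\tau_i,$$
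$$P_{\lambda,\lambda',t}=dx\,\{F_x\otimes G_x+(1-t)\theta H\}.$$
Under $\mathbb E_t$, the pairs $(\lambda_{ir},\lambda'_{ir})$ are independent and equal $(s,s')\in\{-1,1\}^2$ with probability $(1+tss')/4$. Set $\Psi(t)=\mathbb E_t\Phi(P_{\lambda,\lambda',t})$. At $t=1$ every law in the mixture satisfies conditional independence.

**Lemma A.2.** *Suppose $F_x$, $G_x$ and $P_{\lambda,\lambda',t}$ are probability measures for all coefficients in $[-1,1]$ and all $t\in[0,1]$. Suppose also that $u_i\|\sigma_i\|\le1$ and $v_i\|\tau_i\|\le1$. Then*
$$|\Psi(1)-\Psi(0)|\le\frac{C\theta}\eta\Big\{\Big\|H-\sum_i\sigma_i\otimes\tau_i\Big\|+L_0\sum_i\frac{\|\sigma_i\|\|\tau_i\|}{\ell_i}\Big\}.\tag{1}$$

*Proof.* Write $P=P_{\lambda,\lambda',t}$. Let $\partial,\partial'$ denote differentiation in $\lambda_{ir},\lambda'_{ir}$. Then
$$\|\partial P\|\le\frac{Cu_i\|\sigma_i\|}{\ell_i},\qquad\|\partial'P\|\le\frac{Cv_i\|\tau_i\|}{\ell_i},\qquad\partial\partial'P=Q_{ir}:=\theta\chi_{ir}^2\,dx\ \sigma_i\otimes\tau_i .$$

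For a smooth $f$, the sum $\frac14\sum_{s,s'=\pm1}ss'f(s,s')$ is the average of its mixed derivative over $[-1,1]^2$. Let $P^{ir}$ be $P$ with the pair $(\lambda_{ir},\lambda'_{ir})$ replaced by an independent uniform point of that square. Differentiating the prior and the law gives
$$\Psi'(t)=\sum_{i,r}\mathbb E_t\Big\{D^2\Phi(P^{ir})[\partial P^{ir},\partial'P^{ir}]+D\Phi(P^{ir})[Q_{ir}]\Big\}-\theta\,\mathbb E_tD\Phi(P)[dx\,H].$$

By Lemma A.1, each second-derivative term is at most $C(L_0/\eta)\theta\|\sigma_i\|\|\tau_i\|/\ell_i^2$ in absolute value. Moreover, $\|P^{ir}-P\|\le C/\ell_i$ and $\|Q_{ir}\|\le C\theta\|\sigma_i\|\|\tau_i\|/\ell_i$. Replacing $D\Phi(P^{ir})[Q_{ir}]$ by $D\Phi(P)[Q_{ir}]$ therefore costs at most the same amount. Summing over $r$ gives the second term in (1).

Since $\sum_r\chi_{ir}^2=1$, the remaining terms combine to
$$\theta\,\mathbb E_tD\Phi(P)\Big[dx\Big(\sum_i\sigma_i\otimes\tau_i-H\Big)\Big].$$
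Apply Lemma A.1 and integrate over $t$. □

## B PROOF OF THE LOWER BOUND

We construct mixtures on $\mathcal H_0$ and $\mathcal H_1(\theta)$ whose rejection probabilities differ by less than $1-2\alpha$. This implies $\theta^*\ge\theta$.

### B.1 Admissible tiles

For $z\ge1$, let $\nu_z=(\delta_z-\delta_{-z})/(2z)$. It has total mass zero, first moment one, and norm $1/z$. We take $H=\nu_1\otimes\nu_1$. Each measure in a tile will be some $\nu_z$, or a difference $\nu_z-\nu_{z'}$. A difference has first moment zero, so it does not affect a regression.

Write $M_k(\sigma)=\int|y|^k\,d|\sigma|$, so that $M_k(\nu_z)=z^{k-1}$. For $k=\infty$ only $\nu_1$ will occur, and we set $M_\infty(\nu_1)=1$. Suppose $\theta\le1/4$ and each of the four sums
$$\sum_iu_iM_{k_1}(\sigma_i),\quad\sum_iv_iM_{k_2}(\tau_i),\quad\sum_{i:\int y\,d\sigma_i\ne0}u_i\ell_i^a,\quad\sum_{i:\int z\,d\tau_i\ne0}v_i\ell_i^b\tag{2}$$
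is at most a sufficiently small constant.

Define $F_*=2A\sum_iu_i|\sigma_i|+p|\nu_1|$, where $p\ge1/2$ makes the total mass one. Define $G_*$ in the same way. Then $F_x,G_x\ge|\nu_1|/2$, and the hypotheses of Lemma A.2 hold.

All perturbations are odd, so they leave absolute moments unchanged. The first two sums in (2) therefore give the moment conditions of $\mathcal P$. The last two give the Hölder conditions, because $\sum_r\lambda_{ir}\chi_{ir}$ has Hölder norm of order $ad$ at most $C\ell_i^a$, and similarly for order $bd$.

At $t=1$ the laws lie in $\mathcal H_0$. At $t=0$ they are conditionally positively quadrant dependent, and $\mu_P(B_1,B_2)=\theta$ for all $B_1,B_2\ge1$. They therefore lie in $\mathcal H_1(\theta)$.

### B.2 The cascades

Given $L\ge1$ and $u,v\in(0,1]$, set $B_1=u^{1-\kappa_1}$ and $B_2=v^{1-\kappa_2}$. Then $uM_{k_1}(\nu_{B_1})\le1$ and $vM_{k_2}(\nu_{B_2})\le1$. Decompose $H=H_1+H_2+H_3+H_4$, where
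$$H_1=(\nu_1-\nu_{B_1})\otimes(\nu_1-\nu_{B_2}),\qquad H_2=\nu_{B_1}\otimes(\nu_1-\nu_{B_2}),$$
$$H_3=(\nu_1-\nu_{B_1})\otimes\nu_{B_2},\qquad H_4=\nu_{B_1}\otimes\nu_{B_2}.$$
Zero pieces are omitted.

Let $y_j=\max(1,2^{-j}B_1)$. For each $j\ge1$ with $y_{j-1}>1$, put $S_j=\nu_{y_j}-\nu_{y_{j-1}}$. Then
$$\sum_jS_j=\nu_1-\nu_{B_1},\qquad\|S_j\|\le\frac{2^{j+1}}{B_1},\qquad uM_{k_1}(S_j)\le C2^{-j(k_1-1)}.\tag{3}$$
Define $T_j$ from $B_2$ in the same way. It satisfies (3) with $v,B_2,k_2$.

We now list five constructions. In each, the amplitudes have product $uv$ and the sums (2) are bounded by $C$. A tile whose two measures both have first moment zero is called *free*. Its resolution is unconstrained by (2), so we take it large enough that its contribution to the last sum in (1) is negligible.

**(I) The piece $H_1$.** Use one free tile with amplitudes $u,v$.

**(II) The piece $H_2$, when $a<1$ and $u=L^{-a}$.** Choose $\gamma>1$ and $\omega<1$ with $a\gamma<\omega$. Tile $j$ has
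$$(\sigma_j,\tau_j)=(\nu_{B_1},T_j),\qquad(u_j,v_j)=(2^{-\omega j}u,\ 2^{\omega j}v),\qquad\ell_j=2^{\gamma j}L.$$
These tiles sum to $H_2$. The first three sums in (2) are bounded by constant multiples of
$$\sum_j2^{-\omega j},\qquad\sum_j2^{(\omega-1)j},\qquad\sum_j2^{(a\gamma-\omega)j},$$
and the fourth is empty. Also,
$$\sum_j\frac{\|\sigma_j\|\|\tau_j\|}{\ell_j}\le\frac2{B_1B_2L}\sum_j2^{(1-\gamma)j}\le\frac C{B_1B_2L}.\tag{4}$$

**(III) The piece $H_3$, when $b<1$ and $v=L^{-b}$.** Use (II) with the variables exchanged.

**(IV) The piece $H_3$, when $k_2<k_1<\infty$.** Choose $\gamma>1$ and $\omega$ with $\gamma(k_2-1)<\omega<k_1-1$. Use the free tiles
$$(\sigma_j,\tau_j)=(S_j,\ \nu_{B_2}-\nu_{2^{\gamma j}B_2}),\qquad(u_j,v_j)=(2^{\omega j}u,\ 2^{-\omega j}v).$$
The moment sums are at most $C\sum_j2^{(\omega-k_1+1)j}$ and $C\sum_j2^{(\gamma(k_2-1)-\omega)j}$. The part of $H_3$ left over has norm
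$$\Big\|\sum_jS_j\otimes\nu_{2^{\gamma j}B_2}\Big\|\le\frac2{B_1B_2}\sum_j2^{(1-\gamma)j}\le\frac C{B_1B_2}.\tag{5}$$

**(V) The piece $H_4$, when $u=L^{-a}$ and $v=L^{-b}$.** Use one tile with amplitudes $u,v$ and resolution $L$. It also satisfies (4).

### B.3 The three privacy terms

In each case below we choose $(L,u,v)$ so that
$$\frac{uv}{B_1B_2}=u^{\kappa_1}v^{\kappa_2}=\frac{\eta L}{L_0}.\tag{6}$$
We multiply every amplitude by a small constant $c_1$, so that $\theta=c_1^2uv$ and (2) holds. We then check that the braces in (1) are at most $CL_0/(B_1B_2L)$. By (6), this gives $|\Psi(1)-\Psi(0)|\le Cc_1^2<1-2\alpha$.

**The term $R_1$.** Take $L=L_0$, $v=1$ and $u=R_1$. Then $H_1=H_2=0$. Leave $H_4$, of norm $1/(B_1B_2)$, in the remainder. If $k_1=\infty$, then $H_3=0$. If $k_2<k_1<\infty$, use (IV).

If $k_1=k_2<\infty$, use (IV) with $\gamma=1$ and $\omega=k_1-1$. Each geometric series is now a sum of at most $C\Lambda$ bounded terms. Dividing every amplitude by $\Lambda$ restores (2) and gives $\theta=c_1^2R_1/\Lambda^2$. This also absorbs the extra factor $\Lambda$ in (5).

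**The term $R_2$.** We may assume $R_2>R_1$. Since
$$R_2/R_1=(L_0^{-a\kappa_1}/\eta)^{1/\kappa_1-1/\kappa_2},$$
we have $k_1>k_2$ and $L_0^{-a\kappa_1}>\eta\ge1/L_0$. In particular, $a<1$.

Take $L=L_0$, $u=L_0^{-a}$ and $v=(\eta/u^{\kappa_1})^{1/\kappa_2}<1$. Then $uv=R_2$. Use (I) and (II), use (IV) if $k_1<\infty$, and leave $H_4$ in the remainder. Equations (4) and (5) give the required bound.

**The term $R_3$.** We may assume $R_3>\max(R_1,R_2)$. Define $L$ by $L^{1+a\kappa_1+b\kappa_2}=L_0/\eta$.

If $a\ge1$, then $2(a+b)\kappa_1\ge1+a\kappa_1+b\kappa_2$. Together with $\eta/L_0\le\eta^2$, this would give $R_3\le R_1$. Hence $a<1$. The identity
$$(R_2/R_3)^{\kappa_2}=(L_0/L)^{1-a(\kappa_2-\kappa_1)}$$
now gives $L>L_0$. Since $L_0/\eta\le L_0^2$, it follows that $a\kappa_1+b\kappa_2<1$, and so $b<1$.

Take $u=L^{-a}$ and $v=L^{-b}$, so that $uv=R_3$. Use (I), (II), (III) and (V). There is no remainder, and (4) gives the required bound.

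### B.4 The nonprivate term

This is the argument of Robins et al. (2009), included to check that it respects our hypotheses. Let $Y,Z\in\{-1,1\}$. The laws $|\nu_1|\otimes|\nu_1|$ and $|\nu_1|\otimes|\nu_1|+\theta H$ have chi-square divergence $\theta^2$. Hence $\theta^*\ge cn^{-1/2}$, which suffices when $a+b\ge1/2$.

Otherwise, partition $[0,1]^d$ into $L\asymp n^{2/(1+2a+2b)}$ equal cubes, with $L\ge n$. Let $\chi_r$ be a fixed smooth bump rescaled to lie inside cube $r$. Put $u=c_1L^{-a}$ and $v=c_1L^{-b}$. On cube $r$, use the density
$$(1+u\lambda_r\chi_ry)(1+v\lambda_r'\chi_rz)+(1-t)uv\chi_r^2yz$$
relative to uniform signs, with the priors of Appendix A.2. At $t=1$ the laws are null. At $t=0$ they lie in $\mathcal H_1(cuv)$.

Condition on the cube labels of the records, which have the same law under both mixtures. The cubes are then independent. For a cube with $m\le1$ records, the two mixture densities agree.

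For $m\ge2$, both densities are at least $2^{-m}$, and they differ by at most $C^muv$. Indeed, the additive term contributes at most that much, and so does the mixed difference in $(\lambda_r,\lambda_r')$. The squared Hellinger distance between the full mixtures is therefore at most
$$L(uv)^2\sum_{m\ge2}\frac{(Cn/L)^m}{m!}\le\frac{Cn^2(uv)^2}L\le Cc_1^4 .$$
Thus $\theta^*\ge cR_0$ for all tests, private or not. □

## C PROOFS OF THE UPPER BOUNDS

Since $\mu_P\le4$, we may assume $R\le1$. It suffices to estimate $\mu_P(B_1,B_2)$ for one pair $B_1,B_2\ge4$, with the claimed root mean squared error uniformly over $\mathcal P$. Rejecting when the estimate exceeds $\theta/2$ then works by Chebyshev's inequality.

### C.1 Clipping levels and bias

Set
$$L=\max(L_0,R^{-1/(a+b)}),\qquad u=\max(L^{-a},R),\qquad v=R/u,$$
and take $B_1=4u^{1-\kappa_1}$ and $B_2=4v^{1-\kappa_2}$. Then $L^{-a}\le u\le1$, $L^{-b}\le v\le1$ and $uv=R$. We claim that
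$$\sqrt L/n\le R\quad\text{(central model)},\qquad B_1B_2\,\eta L/L_0\le16R.\tag{7}$$
The first inequality follows from $R\ge R_0$. The second is equivalent to $\eta L/L_0\le u^{\kappa_1}v^{\kappa_2}$, and there are three cases.

- If $L>L_0$, then $u=L^{-a}$ and $v=L^{-b}$, and it says $R\ge R_3$.
- If $L=L_0$ and $u=R$, it says $R\ge R_1$.
- If $L=L_0$ and $u=L_0^{-a}$, it says $R\ge R_2$.

Round $L$ up to $2^{Jd}$, which changes (7) only by constants. Let $\ell_j=2^{jd}$. Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree $\lceil d\max(a,b)\rceil$ on the $\ell_j$ dyadic cubes, and write $\Pi=\Pi_J$. Its kernel vanishes between different cubes and is bounded by $CL$. In particular, $\Pi$ is bounded in the supremum norm.

Let $\bar Y,\bar Z$ be the clipped variables and $\bar q,\bar g$ their regressions. For finite $k_1$ we have $|\bar q-q|\le2^{k_1}B_1^{1-k_1}\le u$, and for $k_1=\infty$ we have $\bar q=q$. The same holds for $\bar g$ with $v$. Taylor's theorem gives
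$$\|(I-\Pi_j)\bar q\|_2\le C(\ell_j^{-a}+u),\qquad\|(I-\Pi_j)\bar g\|_2\le C(\ell_j^{-b}+v).\tag{8}$$
We estimate $\bar\mu=\mathbb E[\bar Y\bar Z]-\langle\Pi\bar q,\Pi\bar g\rangle$. Its bias is
$$|\bar\mu-\mu_P(B_1,B_2)|=|\langle(I-\Pi)\bar q,(I-\Pi)\bar g\rangle|\le CR.\tag{9}$$

### C.2 Central privacy

Let $I_r$ indicate that cube $r$ contains at least two records. Since $L\ge n$, we have $\pi=\mathbb EI_r\ge cn^2/L^2$. When $I_r=1$, label the first two records in the cube as $1,2$, and put
$$V_r=\bar Y_1\{\bar Z_1-L^{-1}\Pi(N_1,N_2)\bar Z_2\}.$$
Release
$$\hat\mu=\frac1{\pi L}\Big(\sum_rI_rV_r+W\Big),$$
where $W$ is Laplace with scale $CB_1B_2/\varepsilon$. Replacing a record affects at most two cubes, and $|V_r|\le CB_1B_2$. The release is therefore $\varepsilon$-private.

Given the cube labels, the $V_r$ are independent with bounded second moments. Their means $\mu_r$ do not depend on the labels and satisfy $\sum_r\mu_r=L\bar\mu$. Hence $\mathbb E\hat\mu=\bar\mu$.

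The $I_r$ are exchangeable. Their common covariance $-\rho$ is nonpositive, because one cube count is stochastically decreasing in another. Also $\rho\le\pi^2$. Thus
$$\operatorname{Var}\Big(\sum_r\mu_rI_r\Big)=(\pi-\pi^2+\rho)\sum_r\mu_r^2-\rho\Big(\sum_r\mu_r\Big)^2\le C\pi L.$$
The expected conditional variance of $\sum_rI_rV_r$ is also at most $C\pi L$. The standard deviation of $\hat\mu$ is therefore at most
$$C\Big(\frac{\sqrt L}n+\frac{B_1B_2L}{n^2\varepsilon}\Big)\le CR.$$
With (9), this proves the central bound. Omitting the clipping and the noise, and taking $L\asymp\max(n,R_0^{-1/(a+b)})$, proves the nonprivate bound.

### C.3 Local privacy

We may assume that $\eta$ is small. Since $R\ge R_3\ge\eta^{2(a+b)}$, we have $J+1\le C\Lambda$.

Let $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$. The range of $D_j$ has an orthonormal basis $\{\psi_{jr}\}$ of at most $C\ell_j$ functions, with $\sup_x\sum_r|\psi_{jr}(x)|\le C\sqrt{\ell_j}$. It is obtained by rescaling a fixed basis to each parent cube (Alpert, 1993).

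Let $(U,V)$ be $(\bar Y,\bar Z)$ in either order, with bounds $B_U,B_V$ and regressions $f_U,f_V$.

**First round.** For each $0\le j\le J$, take a separate group of $n_j=\lfloor n/\{4(j+1)^2\}\rfloor$ people. For small $\eta$, $n_j\asymp n/(j+1)^2$. Each person releases the vector $(U\psi_{jr}(N))_r$ with independent Laplace noise of scale $CB_U\sqrt{\ell_j}/\varepsilon$ in each coordinate. Average these messages to obtain $\hat f_{jr}$, and publish $h=\sum_{j,r}\hat f_{jr}\psi_{jr}$.

**Second round.** At least $n/2$ people remain. Each releases $V\{U-h(N)\}$ with Laplace noise of scale $2B_V(B_U+\|h\|_\infty)/\varepsilon$. Let $\hat\mu$ be the average.

Each person sends one $\varepsilon$-private message. Given $h$, the estimate has mean $\bar\mu-\langle h-\Pi f_U,f_V\rangle$ and standard deviation at most $C\eta B_V(B_U+\|h\|_\infty)$.

By Bernstein's inequality, the error of $\hat f_{jr}$ has sub-exponential norm at most $CB_U\sqrt{\ell_j}(j+1)\eta$. Taking the maximum over $r$ costs a further factor $C(j+1)$ in $L^2$. Therefore
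$$(\mathbb E\|h\|_\infty^2)^{1/2}\le C+CB_U(J+1)^2L\eta.$$

Group $j$ contributes to $\langle h-\Pi f_U,f_V\rangle$ a centered average of $n_j$ iid variables. Each is $U\,(D_jf_V)(N)$ plus independent noise, and has variance at most $CB_U^2\ell_j\|D_jf_V\|_2^2/\varepsilon^2$. Combining these bounds,
$$\{\mathbb E(\hat\mu-\bar\mu)^2\}^{1/2}\le CB_1B_2\eta\{1+(J+1)^2L\eta\}+CB_U\eta\sum_{j=0}^J(j+1)\sqrt{\ell_j}\,\|D_jf_V\|_2.\tag{10}$$

Here $L\eta\ge1$, so (7) bounds the first term by $CR\Lambda^2$. By (8), and because $u\ge L^{-a}$ and $v\ge L^{-b}$, the second term is at most
$$C\Lambda^2B_2\eta(1+u\sqrt L)\quad\text{if }V=\bar Y,\qquad C\Lambda^2B_1\eta(1+v\sqrt L)\quad\text{if }V=\bar Z.$$
We have $B_i\eta\le CR$, and
$$(B_2\eta u\sqrt L)(B_1\eta v\sqrt L)=B_1B_2L\eta^2\,uv\le CR^2.$$
One of the two orders therefore has error at most $CR\Lambda^2$. This completes the proof of Theorem 1. □

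**Root-$n$ cases of Corollary 2.** The bound (10) holds for any $L$ with $J\le C\Lambda$. Take $B_1=B_2=4$.

- If both variables are bounded and $a+b>1$, take $L\asymp\eta^{-1/(a+b)}$. Let $V$ be a variable whose smoothness index exceeds $1/2$.
- If $Y$ is bounded and $a>1$, take $L\asymp\eta^{-1/a}$ and $V=Y$.

In both cases the bias is $O(\eta)$, the sum in (10) is bounded, and $(J+1)^2L\eta$ is bounded. The total error is $O(\eta)$. □

## D PROOF OF THEOREM 3

### D.1 Upper bound

Let $B=\sqrt{2\log(1/\eta)}$. Each person releases $\operatorname{clip}_4(Y)\operatorname{clip}_B(Z)$ with Laplace noise of scale $8B/\varepsilon$. The average has standard deviation $O(B\eta)$.

The mean and density assumptions on $\xi$ give
$$|\mathbb E[\operatorname{clip}_4(Y)\operatorname{clip}_B(\xi)]|\le C\varphi(B)\le C\eta.$$
In both models, $Y-q(N)$ has the sign of $Y$. Hence $\operatorname{clip}_4(Y)\{\operatorname{clip}_B(Z)-\operatorname{clip}_B(\xi)\}$ is nonnegative. It is at least $\beta/4$ on the event $\{1/2\le|Y|\le1,\ |\xi|\le1\}$, whose probability is bounded below.

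The mean of the statistic is thus $O(\eta)$ under the null and at least $c\beta-C\eta$ under the alternative. Chebyshev's inequality gives the upper bound.

### D.2 Lower bound

In case (b), set $a=1/2$. Let $M=\sqrt{(1-a)\log(1/\eta)}$ and
$$w(z)=\operatorname{clip}_M(z)-\zeta\operatorname{sign}(z)\mathbf 1\{|z|>M\},\qquad\zeta=\frac{\int z\operatorname{clip}_M(z)\varphi(z)\,dz}{2\varphi(M)}\le\frac1{2\varphi(M)}.$$
Then $\int w\varphi=\int zw\varphi=0$. The bound $\int_M^\infty\varphi\le\varphi(M)/M$ gives
$$\int|w(z)-z|\varphi(z)\,dz\le C/M,\qquad\|w\|_\infty\le C\eta^{-(1-a)/2}.\tag{11}$$
Both $\int|zw|\varphi$ and the total variation of the function $w\varphi$ are bounded by constants.

Use one tile, with $G_*=\varphi$ and $\tau=w\varphi$. In case (a), take $F_*=|\nu_1|$ and $\sigma=\nu_1$. In case (b), take $F_*=\varphi$ and $\sigma=w\varphi$. Set
$$H=\sigma\otimes\tau,\qquad\ell=M/\eta,\qquad u=c_1\ell^{-a},\qquad v=c_1M\eta\,\ell^a,\qquad\theta=c_1^2M\eta.$$

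By (11), $v\|w\|_\infty\to0$ as $\eta\to0$. In case (b), also $u\|w\|_\infty\to0$. For small $\eta$ and $c_1$, the hypotheses of Lemma A.2 therefore hold, and $F_x,G_x$ satisfy the assumptions of the theorem. The laws at $t=1$ are null, and
$$|\Psi(1)-\Psi(0)|\le C\frac\theta\eta\,\frac{L_0}\ell\le Cc_1^2.$$

It remains to replace each law $P_{\lambda,\lambda',0}$ by an exact shift. Let $\widetilde P$ be the partially linear law with $\beta=\theta$, $Y\mid N=x\sim F_x$ and $\xi\mid N=x\sim G_x$. If $p_x$ is the density of $G_x$, then for every real $s$,
$$\int|p_x(z-s)-p_x(z)-sz\varphi(z)|\,dz\le C(s^2+v|s|).$$
This follows from Taylor's theorem for $\varphi$ and the bounded variation of $w\varphi$.

Substitute $s=\theta\{y-q(x)\}$ and integrate against $F_x$. In both cases,
$$\|(y-q(x))F_x-\sigma\|\le C(u+1/M),\qquad\|z\varphi-\tau\|\le C/M.$$
Consequently,
$$\|\widetilde P-P_{\lambda,\lambda',0}\|\le C\theta(\theta+u+v+1/M)\le Cc_1^2\eta.$$
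By Lemma A.1, this replacement changes the rejection probability by at most $Cc_1^2$. For small $c_1$, no local test separates $\beta=0$ from $\beta=\theta$ with both errors at most $\alpha$. Since $\theta\asymp\eta\sqrt{\log(1/\eta)}$, the theorem follows. □
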